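# Minimax rates for reproducing kernel regression with functional response in mixed-norm spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the prediction of a response with values in $L_u(L_w)$, $1<u,w<\infty$, when the regression function is a bounded linear image of a bounded Hilbert space feature map of the predictor and the response has a bounded $u$-th moment. Let $p$ and $q$ be the type and the cotype of the response space, whose two factors are infinite-dimensional. Up to logarithms, and in the worst case over the design, a model of dimension $d$ has minimax prediction error $\min\{1,(d^\kappa/n)^{1-1/p}\}$, where $\kappa=\max\{1,1/(2-2/p+2/q)\}$. The required sample size is therefore nearly linear in $d$ exactly when $1/p-1/q\le1/2$. We obtain the corresponding nonparametric rates under polynomial eigenvalue decay. For linear smoothers, $\kappa$ is replaced by $p/(2p-2)$, so they are polynomially suboptimal whenever $p<2$.

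**AMS subject classifications:** Primary 62G08; secondary 62C20, 62R10, 46B09.

**Keywords and phrases:** Functional response, minimax rate, type and cotype, linear smoother, vector balancing.

**Contents**

1. Introduction
2. Some probabilistic and combinatorial tools
3. The regression model with mixed-norm response

Appendix A: Proofs of the lemmas

References

## 1. Introduction

When the response is a curve or a surface, the norm used to measure errors is part of the regression problem. Ferraty, Laksaci, Tadj and Vieu [9] studied the Nadaraya–Watson estimate for a response in a Banach space of type $p$. Besides a bias term and an entropy term, their bound contains $(n\phi(h))^{-(1-1/p)}$, where $\phi(h)$ is the small ball probability of the predictor. Since $1/\phi(h)$ acts as the number $d$ of fitted parameters, this suggests a general rule: each functional parameter is learned from $n/d$ observations, and the error is $(d/n)^{1-1/p}$.

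We ask whether this rule holds beyond local averaging. With an infinite-dimensional predictor, local averaging often converges only at a logarithmic rate [5, 12], whereas linear and reproducing kernel models allow polynomial rates. These models have been studied extensively for Hilbert-valued responses [4, 6, 14]. For a scalar response, the exponent $1-1/p$ arises under a $p$-th moment assumption [17], and distribution-free prediction with heavy tails is treated in [15, 18]. To our knowledge, the minimax rates of these models were not known for responses in $L_p$ with $p<2$, nor in mixed-norm spaces of type $p<2$.

We determine them, up to logarithms, in all the spaces $L_u(L_w)$ with $1<u,w<\infty$ and infinite-dimensional factors. The answer involves the cotype $q$ as well as the type $p$. If $1/p-1/q\le1/2$, which includes every reflexive Lebesgue space, the rule above is correct. If $1/p-1/q>1/2$, it fails for every estimator: in the worst case, $d$ parameters require $d^\kappa$ observations with an explicit $\kappa>1$. Whenever $p<2$, the optimal rate is out of reach of all estimates that combine the responses with scalar weights depending on the predictors. This covers Nadaraya–Watson, least squares, ridge and principal component regression.

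Our loss is the prediction error at a random point, as in Remark 3 of [9], rather than the uniform error. The upper bound needs no small ball condition. The lower bounds are worst-case statements over the law of the predictor. We make no claim about computing time.

The main step is a nonlinear correction of ridge regression. Vector balancing provides, on every subset of the sample, one sign pattern along which the ridge fit is accurate. We show that errors which escape all these patterns have level sets of low complexity. Such errors can then be detected from the raw responses.

Section 2 collects the tools. Section 3 presents the model and the rates, and reduces them to two lemmas, which are proved in the Appendix.

## 2. Some probabilistic and combinatorial tools

We write $[n]=\{1,\dots,n\}$, $|x|_p$ for the $\ell_p$ norm, $|S|$ for the cardinality of $S$, and $p'$ for the conjugate exponent of $p$. Throughout, $1<p\le2$ and
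$$a=1-1/p,\qquad L=\log(en).$$
We set $0/0=0$, and a maximum over an empty family is $0$.

**Definition 1.** A Banach space has type $p$ if $E\|\sum Z_i\|^p\le C\sum E\|Z_i\|^p$ for all finite families of independent centered $Z_i$. It has cotype $q$ if $\sum\|y_i\|^q\le CE\|\sum r_iy_i\|^q$ for all finite families of vectors $y_i$, where the $r_i$ are independent uniform signs.

The space $L_u(L_w)$ has type $\min(u,w,2)$ and cotype $\max(u,w,2)$. We also use Khintchine's inequality and the following consequence of Chevet's inequality: for $2\le q<\infty$, an $N\times d$ matrix of independent signs has expected $\ell_2^d\to\ell_q^N$ norm at most $C_q(\sqrt d+N^{1/q})$. See [11] for this material.

The first lemma is a standard form of the Azuma–Hoeffding inequality.

**Lemma 2.1.** *For $j$ in a finite set, let $Z_j$ be a sum of real martingale differences whose moduli are bounded by the coordinates of a deterministic vector $c^j$. Let $x_j\ge1$ satisfy $\sum_je^{-x_j}\le1$. Then*
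$$\Xi=\max_j\frac{|Z_j|}{x_j^a|c^j|_p}$$
*satisfies $P(\Xi>3(1+t)^a)\le2e^{-t}$ for all $t\ge0$.*

*Proof.* Consider one sum $Z$, with bounds $c$, and let $x>0$. The terms with $c_k>x^{-1/p}|c|_p$ contribute at most $x^a|c|_p$. The others satisfy $\sum c_k^2\le x^{1-2/p}|c|_p^2$. Azuma's inequality gives $P(|Z|>3x^a|c|_p)\le2e^{-x}$. Take $x=(1+t)x_j$ and sum over $j$. $\square$

**Lemma 2.2** (Banaszczyk [2]). *Let $V\subset\mathbb R^N$ be closed and convex, with standard Gaussian measure at least $1/2$. For any finite family of vectors $x_k$ with $|x_k|_2\le1/5$, there are signs $\xi_k$ such that $\sum\xi_kx_k\in V$.*

A class of maps $S\to\{0,1,*\}$ *shatters* $I\subset S$ if every element of $\{0,1\}^I$ is the restriction of a map in the class.

**Lemma 2.3** (Alon, Hanneke, Holzman and Moran [1]). *Suppose that $|S|\le n$ and that such a class shatters no set with more than $h$ elements. There is a family $\mathcal D$ of subsets of $S$, with $\log|\mathcal D|\le ChL^2$, such that each map $f$ in the class satisfies $f^{-1}(1)\subset D\subset S\setminus f^{-1}(0)$ for some $D\in\mathcal D$.*

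## 3. The regression model with mixed-norm response

### 3.1. The setting

Let $\mathcal B=L_u(\Omega_1;L_w(\Omega_2))$ be separable, with $\sigma$-finite measures and $1<u,w<\infty$. Put
$$p=\min(u,w,2),\quad q=\max(u,w,2),\quad g=\frac1p-\frac1q,\quad \kappa=\max\Big\{1,\frac1{2(1-g)}\Big\}.$$
We observe independent copies $(X_i,Y_i)_{i\le n}$ of a pair $(X,Y)$ in $\mathcal F\times\mathcal B$, where $\mathcal F$ is a measurable space. The regression function is $m(x)=E[Y\mid X=x]$. The risk of an estimate $\widehat m$ is $E\|\widehat m(X)-m(X)\|$, with $X$ independent of the sample.

A *linear smoother* is an estimate of the form
$$\widehat m(x)=\sum_{i=1}^n\pi_i(x;X_1,\dots,X_n)Y_i$$
with arbitrary real weights $\pi_i$.

Constants $c,C>0$ depend only on $u,w$ unless stated otherwise. The notation $A\lesssim B$ means $A\le CL^CB$.

### 3.2. The hypotheses

Let $\Phi$ be a known measurable map from $\mathcal F$ to the unit ball of a separable Hilbert space $H$.

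(H1) $m=\Gamma\Phi$ for an unknown linear operator $\Gamma:H\to\mathcal B$ with $\|\Gamma\|\le1$.

(H2) $E\|Y\|^u\le1$.

Taking $\Phi$ to be the identity gives the linear model with functional predictor and response. Taking the feature map of a bounded positive definite kernel gives a nonlinear model. Condition (H1) implies the Lipschitz condition of [9] for the semi-metric $\|\Phi(x)-\Phi(x')\|_H$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $E[\Phi(X)\otimes\Phi(X)]$. The law of the predictor enters only through
$$\tau_d^2=\sum_{j>d}\lambda_j.$$

For the minimax statements, $\mathcal F$ is the unit ball of $\ell_2$ and $\Phi$ is the identity. Among the laws satisfying (H1) and (H2), let $\mathcal P_d$ consist of those with $\tau_d=0$. For $b>0$, let $\mathcal P^b$ consist of those with $\tau_j\le j^{-b}$ for all $j\ge1$. The lower bounds require one more condition.

(H3) Both $L_u(\Omega_1)$ and $L_w(\Omega_2)$ are infinite-dimensional.

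### 3.3. Minimax rates of convergence

**Theorem 3.1.** *Let $1\le d\le n$.*

*(i) There is an estimate such that, for every law satisfying (H1) and (H2),*
$$E\|\widehat m(X)-m(X)\|\lesssim\tau_d+\Big(\frac{d^\kappa}{n}\Big)^{1-1/p}.$$

*(ii) There is a linear smoother satisfying the same bound with $p'/2$ in place of $\kappa$. This part holds in every separable Banach space of type $p$, under (H1) and $E\|Y\|^p\le1$, with constants depending on $p$ and the type constant.*

Write $\mathcal R_n(\mathcal P)$ for the minimax risk over a class $\mathcal P$.

**Theorem 3.2.** *Under (H3), for all $n,d\ge1$ and $b>0$,*
$$c\min\Big\{1,\Big(\frac{d^\kappa}n\Big)^{1-1/p}\Big\}\le\mathcal R_n(\mathcal P_d)\lesssim\min\Big\{1,\Big(\frac{d^\kappa}n\Big)^{1-1/p}\Big\},\tag{3.1}$$
$$c\,n^{-b/(bp'+\kappa)}\le\mathcal R_n(\mathcal P^b)\lesssim n^{-b/(bp'+\kappa)},\tag{3.2}$$
*where the constants in (3.2) may also depend on $b$. The minimax risks among linear smoothers satisfy the same inequalities with $p'/2$ in place of $\kappa$. All the lower bounds remain true if $\|Y\|\le1$ almost surely.*

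The proofs rest on two lemmas. A real matrix $W$ acts on $\mathcal B^n$ by $(Wy)_k=\sum_iW_{ki}y_i$.

**Lemma 3.3.** *Let $p<2$. Let $W$ be a symmetric $n\times n$ matrix with $0\preceq W\preceq I$ and $\max_kW_{kk}\le\Delta/n$, where $\Delta\ge1$. There is a map $T:\mathcal B^n\to\mathcal B^n$, depending only on $W$ and $\Delta$, such that for all independent $Y_k$ with means $\theta_k$,*
$$\Big(E\sum_k\|T_k(Y)-\theta_k\|^u\Big)^{1/u}\lesssim\Big(\sum_k\|\theta_k-(W\theta)_k\|^u\Big)^{1/u}+\Big(\frac{\Delta^\kappa}n\Big)^a\Big(\sum_kE\|Y_k\|^u\Big)^{1/u}.$$

**Lemma 3.4.** *Assume (H3) and let $0<\alpha\le1$. Consider the laws satisfying (H1) with $\Phi$ the identity, $X\in\mathbb R^d$, $|X|_2\le\alpha$ and $\|Y\|\le1$. Over these laws, every estimate has maximal risk at least $c\min\{\alpha,(d^\kappa/n)^a\}$. Every linear smoother has maximal risk at least $c\min\{\alpha,\sqrt d\,n^{-a}\}$.*

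*Proof of Theorem 3.1.* If $p=2$, then $\kappa=1=p'/2$ and (i) follows from (ii). For (i) we may therefore assume $p<2$.

Take a sample of size $N=n+1$ and independent Bernoulli$(1/2)$ variables $\chi_k$. Given the predictors, the variables $\widetilde Y_k=2\chi_kY_k$ are independent, with means $\theta_k=m(X_k)$. We first estimate these means.

*i) Splitting the design.* Write $\varphi_k=\Phi(X_k)$ and $\Sigma_P=\sum_{k\in P}\varphi_k\otimes\varphi_k$ for $P\subset[N]$. Set
$$\mu=1+\frac1d\sum_{j>d}\lambda_j(\Sigma_{[N]}),\qquad\Delta=4d\log(eN),\qquad W^P_{ki}=\langle\varphi_k,(\Sigma_P+\mu)^{-1}\varphi_i\rangle\quad(k,i\in P).$$
The variational formula for sums of eigenvalues gives $E\mu\le1+N\tau_d^2/d$. Also $0\preceq W^P\preceq I$ and
$$0\le\log\det(I+\Sigma_P/\mu)\le d\log(1+N)+d\le\Delta/2.$$
Deleting $k$ from $P$ multiplies the determinant by $1-W^P_{kk}$.

We remove points of high leverage, as in [8]. Starting from a set of size $n_0$, delete one at a time the points whose current diagonal entry exceeds $\Delta/n_0$. Fewer than $n_0/2$ points are deleted, and those that remain form a group. Repeat the procedure on the deleted points. This partitions $[N]$ into at most $CL$ groups $P$, each with $\max_kW^P_{kk}\le\Delta/|P|$.

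*ii) Estimation in a group.* By (H1),
$$\|\theta_k-(W^P\theta)_k\|=\|\Gamma\mu(\Sigma_P+\mu)^{-1}\varphi_k\|\le(\mu W^P_{kk})^{1/2}.\tag{3.3}$$
Let $\widehat\theta$ be given in each group by Lemma 3.3, and let $E_X$ denote expectation given the predictors. Hölder's inequality yields
$$E_X\sum_{k\in P}\|\widehat\theta_k-\theta_k\|\lesssim(\mu\Delta|P|)^{1/2}+\Delta^{\kappa a}|P|^{1/p-1/u}\Big(\sum_{k\le N}E_X\|\widetilde Y_k\|^u\Big)^{1/u}.$$
Since $u\ge p$, we may replace $|P|$ by $N$. Summing over the groups gives
$$\frac1N\sum_kE\|\widehat\theta_k-\theta_k\|\lesssim\tau_d+\sqrt{d/N}+(d^\kappa/N)^a.\tag{3.4}$$
The last term dominates the middle one.

For (ii), take $\widehat\theta=W^P\widetilde Y$ in each group. The columns of $W^P$ have squared Euclidean norm at most $\Delta/|P|$, hence $\ell_p$ norm at most $\sqrt\Delta\,|P|^{-a}$. The type inequality gives
$$E_X\sum_{k\in P}\|(W^P(\widetilde Y-\theta))_k\|\le C\sqrt\Delta\Big(\sum_{k\le N}E_X\|\widetilde Y_k\|^p\Big)^{1/p}.$$
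With (3.3), this proves (3.4) with $p'/2$ in place of $\kappa$.

*iii) Prediction.* We use exchangeability, as in [10]. Given $x$, insert $(x,0)$ at position $j$ into the $n$ masked observations and compute $\widehat\theta_j$. Let $\widehat m(x)$ be the average over $j\in[N]$ and over the masks. When $x=X$, the enlarged sample has the law of the masked $N$-sample given $\chi_j=0$. By convexity,
$$E\|\widehat m(X)-m(X)\|\le\frac1N\sum_jE\big[\|\widehat\theta_j-\theta_j\|\mid\chi_j=0\big]\le\frac2N\sum_jE\|\widehat\theta_j-\theta_j\|.$$
In case (ii), $\widehat m$ is a linear smoother. $\square$

*Proof of Theorem 3.2.* The upper bound in (3.1) follows from Theorem 3.1 and the estimate $\widehat m=0$. The lower bound is Lemma 3.4 with $\alpha=1$.

For (3.2), take $d=\lceil n^{1/(bp'+\kappa)}\rceil$ in both results, and take $\alpha=d^{-b}$. The laws of Lemma 3.4 then lie in $\mathcal P^b$, because $\tau_j\le\alpha$ for $j<d$ and $\tau_j=0$ for $j\ge d$. The argument for linear smoothers is the same, since $\sqrt d\,n^{-a}=(d^{p'/2}/n)^a$. $\square$

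**Remark 1.** We have $\kappa<p'/2$ whenever $p<2$. The table gives the sample sizes needed for a fixed small error over $\mathcal P_d$, up to logarithms.

| Response space | Best estimate | Best linear smoother |
|---|---|---|
| $L_w$, $2\le w<\infty$ | $d$ | $d$ |
| $L_{4/3}$ | $d$ | $d^2$ |
| $L_8(L_{8/7})$ or $L_{8/7}(L_8)$ | $d^2$ | $d^4$ |

**Remark 2.** As $q\to\infty$, $\kappa$ tends to $p'/2$. Hence $p'/2$ is the smallest exponent valid in all spaces of type $p$, even for nonlinear estimates. Outside the mixed-norm scale, type and cotype do not determine the exponent. For bounded responses in $\ell_p\oplus\ell_q$, Theorem 3.1 applies to each summand and gives the exponent $1$, although this space has the same type and cotype as $\ell_q(\ell_p)$.

**Remark 3.** The upper bounds pass to closed subspaces of $\mathcal B$, since taking a nearest point at most doubles the error. The lower bounds use (H3) only to embed the spaces $\ell_u^k(\ell_w^k)$ uniformly. By the wavelet isomorphism [13], Theorem 3.2 therefore also holds in the Besov spaces $B^s_{w,u}$, $1<u,w<\infty$, with constants depending on the space.

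## Appendix A: Proofs of the lemmas

In Sections A.1–A.4 we work under the assumptions of Lemma 3.3 and put $K=n/\Delta^\kappa$. If $K<1$, the map $T(Y)=Y$ proves that lemma, so we assume $1\le K\le n$.

We first treat responses in $L_w=L_w(\Omega_2)$. For $v\in L_w^n$, write $v(t)=(v_k(t))_{k\le n}$ and $\|v\|_{u,w}=(\sum_k\|v_k\|_w^u)^{1/u}$. Integrals are over $\Omega_2$. If each $\Xi(t)$ satisfies the tail bound of Lemma 2.1 and $y\in L_w$ is fixed, Minkowski's inequality gives
$$(E\|\Xi y\|_w^q)^{1/q}\le C\|y\|_w.\tag{A.1}$$

The estimate is of minimum distance type, in the spirit of [19]. It uses two criteria, one for the smoothed responses and one for the raw responses.

### A.1. The criterion for the smoothed responses

Define
$$Q_{ki}=(K|W_{ki}|)^{\min(2,1/g)},\qquad Q_I(i)=\sum_{k\in I}Q_{ki}.$$
This matrix is symmetric, and
$$0\le Q_{ki}\le1,\qquad\sum_iQ_{ki}\le K.\tag{A.2}$$
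Indeed, $|W_{ki}|\le\Delta/n$ and $\sum_iW_{ki}^2\le\Delta/n$. This proves (A.2) if $g\le1/2$. If $g>1/2$, Hölder's inequality bounds the row sum by $K^{1/g}n^{1-1/g}\Delta^{1/(2g)}$, which equals $K$ by the definition of $\kappa$. The same exponent, $\max(1,r/2)$ with $r=1/(1-g)$, occurs in the discretization of subspaces of $L_r$ [3].

**Lemma A.1.** *For each nonempty $I\subset[n]$ there is $\xi^I\in\{0,\pm1\}^n$, with support $I$, such that*
$$K|(W\xi^I)_i|\le C\sqrt L\,Q_I(i)^g\qquad(i\in[n]).$$

*Proof.* Put $h_k=(n/\Delta)^{1/2}W^{1/2}e_k$, so that $|h_k|_2\le1$. Consider the vectors $x_k=(h_k,e_k)/(5\sqrt2)$, $k\in I$, in $\mathbb R^{2n}$. For each $i$, the two vectors
$$(h_i,0),\qquad\big(0,(n/\Delta)(W_{ki}1_{k\in I})_k\big)$$
have inner product $(n/\Delta)(W\xi)_i/(5\sqrt2)$ with $\sum_{k\in I}\xi_kx_k$.

Apply Lemma 2.2 to the intersection of the slabs $|\langle f,\cdot\rangle|\le C\sqrt L|f|_2$, where $f$ runs over these $2n$ vectors. Since $K\le n/\Delta$, we obtain signs with
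$$K|(W\xi)_i|\le C\sqrt L\min\Big\{1,\Big(\sum_{k\in I}K^2W_{ki}^2\Big)^{1/2}\Big\}.$$
If $g\le1/2$, use $\min(1,\sqrt x)\le x^g$. Otherwise use $|\cdot|_2\le|\cdot|_{1/g}$. $\square$

Fix these signs. For $S\subset[n]$ and $x\in\mathbb R^n$, define the seminorm
$$\Lambda_S(x)=\max_{\emptyset\ne I\subset S}\frac{|\langle\xi^I,x\rangle|}{|I|^{1/w'}}.$$
It dominates $\max_{k\in S}|x_k|$. For $v\in L_w^n$, $\Lambda_S(v)$ denotes the function $t\mapsto\Lambda_S(v(t))$.

For a multiset $J$ of indices, let $G(J)=\{k:Q_J(k)<1\}$, with multiplicities counted in $Q_J$ and in $|J|$. By (A.2), $G(J)$ omits at most $K|J|$ indices. The first criterion is
$$\mathcal G_\eta(v)=\max_{R\in[n]}\ \min_{|J|\le\eta R/K}\ \max_{S\subset G(J)}\frac{R^{1/u}\|\Lambda_S(v)\|_w}{(|S|+R/K)^{1/w}}.$$
It is continuous and absolutely homogeneous. Concatenating multisets gives
$$\mathcal G_{1/4}(v-v')\le\mathcal G_{1/8}(v)+\mathcal G_{1/8}(v').\tag{A.3}$$

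**Lemma A.2.** *For independent centered $\varepsilon_k\in L_w$,*
$$E\,\mathcal G_{1/8}(W\varepsilon)^u\lesssim K^{-au}E\|\varepsilon\|_{u,w}^u.$$

*Proof. i) An envelope for the noise.* Let $\varepsilon'$ be an independent copy of $\varepsilon$, with expectation $E'$, and put $y=\varepsilon-\varepsilon'$. Define
$$\Xi(t)=\max_{I\neq\emptyset}\frac{|\langle W\xi^I,y(t)\rangle|}{(2L|I|)^a\big(\sum_i|(W\xi^I)_iy_i(t)|^p\big)^{1/p}},\qquad \bar y_i(t)=\big(E'|\Xi(t)y_i(t)|^p\big)^{1/p}.$$
The law of $y$ is unchanged when its entries are multiplied by independent signs, and $\sum_{I\ne\emptyset}e^{-2L|I|}\le1$. Lemma 2.1 and (A.1) therefore apply to these signs. Since $p\le u,w$, the inequalities of Minkowski and Jensen give
$$E\|\bar y_i\|_w^u\le E\|\Xi y_i\|_w^u\le CE\|\varepsilon_i\|_w^u.$$
Moreover, $\varepsilon=E'y$. Jensen's inequality and Lemma A.1 give, for every $I$ and almost every $t$,
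$$|\langle\xi^I,W\varepsilon(t)\rangle|\lesssim K^{-1}|I|^a\Big(\sum_iQ_I(i)^{1-p/q}\bar y_i(t)^p\Big)^{1/p}.\tag{A.4}$$
It suffices to deduce from (A.4) that $\mathcal G_{1/8}(W\varepsilon)\lesssim K^{-a}\|\bar y\|_{u,w}$. Fix $R$. By homogeneity, assume that the numbers $\alpha_i=\|\bar y_i\|_w$ satisfy $\sum\alpha_i^u=R$.

*ii) Choice of $J$.* Give the indices independent Poisson multiplicities with means $\alpha_i^u/(32K)$. Then $P(|J|>R/(8K))\le1/4$. If $\sum_iQ_{ki}\alpha_i^u>256KL$, the bound $1-e^{-x}\ge x/2$ on $[0,1]$ gives
$$P(k\in G(J))\le e\,Ee^{-Q_J(k)}\le e^{1-4L}\le\frac1{4n}.$$
Hence there is $J$, with $|J|\le R/(8K)$, such that $G(J)$ contains no such $k$. Put $\omega_i=\max(1,\alpha_i^u)$. Then
$$\sum_iQ_I(i)\omega_i\le257KL|I|\qquad(I\subset G(J)).\tag{A.5}$$

*iii) Conclusion.* For $I\subset S\subset G(J)$, Hölder's inequality gives
$$\sum_iQ_I(i)^{1-p/q}\bar y_i^p\le\Big(\sum_iQ_I(i)\omega_i\Big)^{1-p/w}\Big(\sum_iQ_S(i)^{1-w/q}\omega_i^{1-w/p}\bar y_i^w\Big)^{p/w}.$$
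Insert this and (A.5) into (A.4). The resulting power of $|I|$ is $a+1/p-1/w=1/w'$. Taking the maximum over $I$ and integrating, we get
$$\|\Lambda_S(W\varepsilon)\|_w^w\lesssim K^{-aw-1}\sum_iQ_S(i)^{1-w/q}\omega_i^{1-w/p}\alpha_i^w.$$
Each summand is at most $Q_S(i)\omega_i+\alpha_i^u$. For $\alpha_i\le1$, this follows from Young's inequality and $q\ge u$. For $\alpha_i>1$, it follows from $\omega_i^{-w/p}\alpha_i^w\le1$ and $Q_S(i)^{1-w/q}\le Q_S(i)+1$.

By (A.5), $\|\Lambda_S(W\varepsilon)\|_w^w\lesssim K^{-aw}(|S|+R/K)$. Since $R^{1/u}=\|\bar y\|_{u,w}$, this is the required bound. $\square$

### A.2. Level sets that escape the first criterion

The next three lemmas use only that one sign pattern has been chosen on each subset of $[n]$.

**Lemma A.3.** *For $S\subset[n]$ and $\lambda>0$ there is a family $\mathcal D(S,\lambda)$, with $\log|\mathcal D(S,\lambda)|\le CL^2\lambda^{-w}$, such that whenever $\Lambda_S(x)\le1$, some member $D$ satisfies*
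$$\{k\in S:x_k\ge\lambda\}\subset D\subset\{k\in S:x_k>\lambda/2\}.$$

*Proof.* Give $k$ the label $1$ if $x_k\ge\lambda$, the label $0$ if $x_k\le\lambda/2$, and $*$ otherwise. If $I\neq\emptyset$ is shattered, take $x$ and $x'$ realizing the patterns $\xi^I$ and $-\xi^I$. Then
$$\lambda|I|/2\le\langle\xi^I,x-x'\rangle\le2|I|^{1/w'}.$$
Thus $|I|\le(4/\lambda)^w$, and Lemma 2.3 applies. $\square$

**Lemma A.4.** *There are constants $c_0,c_1\in(0,1/2)$ with the following property. For $G\subset[n]$ and $s>0$ there is a family $\mathcal A(G,s)$, with $\log|\mathcal A(G,s)|\le CL^2s$, such that whenever*
$$\|\Lambda_S(v)\|_w^w\le c_1L^{-3}(|S|+s)\quad\text{for all }S\subset G,\tag{A.6}$$
*some member $A$ satisfies $\{k\in G:\|v_k\|_w\ge1\}\subset A\subset\{k\in G:\|v_k\|_w>c_0\}$.*

*Proof.* Fix a nonempty $S\subset G$ and let $S_1$ be a uniformly random subset of $S$. For each $D\subset S$,
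$$E\exp\{(|D\cap S_1|-2|D\setminus S_1|)/4\}\le1.$$
By Markov's inequality and a union bound, we can choose $S_1$ with $|S_1|\ge|S|/2$ and
$$|D\cap S_1|\le2|D\setminus S_1|+CL^2\lambda^{-w}$$
for all dyadic $\lambda\in[1/(2n),1]$ and all $D\in\mathcal D(S,\lambda)$. If $\Lambda_S(x)=1$, Lemma A.3 applied to $\pm x$ gives
$$|\{k\in S_1:|x_k|\ge\lambda\}|\le2|\{k\in S\setminus S_1:|x_k|>\lambda/2\}|+CL^2\lambda^{-w}.$$
Multiply by $\lambda^w$ and sum over $\lambda$. The coordinates in $S$ have modulus at most $1$, and those below $1/n$ contribute at most $1$ to $\sum|x_k|^w$. By homogeneity, for all $x$,
$$\sum_{k\in S_1}|x_k|^w\le C_1\sum_{k\in S\setminus S_1}|x_k|^w+C_1L^3\Lambda_S(x)^w.\tag{A.7}$$

For $v$ satisfying (A.6), give $k\in G$ the label $1$ if $\|v_k\|_w\ge1$, the label $0$ if $\|v_k\|_w\le c_0$, and $*$ otherwise. Suppose that $S$ is shattered and $|S|>s$. Some $v$ has label $1$ on $S_1$ and $0$ on $S\setminus S_1$. Integrating (A.7) gives
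$$|S|/2\le C_1(c_0^w+2c_1)|S|,$$
which is false for small $c_0,c_1$. Apply Lemma 2.3 with $h=s$. $\square$

**Lemma A.5.** *For each $A\subset[n]$ there is a family $\mathcal D_A$ of subsets of $A$, each of size at least $K$, with $\sum_{D\in\mathcal D_A}e^{-|D|/K}\le1$, such that for all $x$,*
$$\sum_{k\in A}|x_k|^w\le CL^3K\,E\Lambda_S(x)^w+CL\max_{D\in\mathcal D_A}\frac{|\langle1_D,x\rangle|^w}{|D|^{w-1}}.$$
*Here $S$ contains each point of $A$ independently with probability $1/K$.*

*Proof.* We use the random sampling argument for packing numbers from [7]. Choose $0<\eta\le1/4$ with $2^{1/w}w'\eta^{1/w'}\le1/8$. Put $\delta=c_2L^{-2}$, where $c_2>0$ is a small constant. Let $x_j^*$ denote the $j$-th largest modulus among the coordinates of $x\in\mathbb R^A$.

For $\rho\in[n]$, let $U_\rho$ consist of the $x$ that have at least $\rho$ coordinates $\ge1$ and satisfy
$$x_j^*\le(2\rho/j)^{1/w}\ \text{ for all }j,\qquad K\,E\Lambda_S(x)^w\le\delta\rho.$$
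For such $x$, $K\,E\Lambda_S(x)^w\ge K(1-e^{-\rho/K})\ge\min(K,\rho)/2$. Hence $U_\rho$ is empty unless $\rho/K\ge1/(2\delta)$.

Choose successively $x^1,x^2,\dots\in U_\rho$, together with sets $D_j$ of size $\rho$ on which $x^j\ge1$. Require that $x^j\le1/2$ at more than $\eta\rho$ points of each earlier $D_i$, and continue as long as possible.

Suppose that the sequence reaches $\nu=\lceil e^{\eta\rho/(4K)}\rceil$ terms. The probability that $S$ misses $\{k\in D_i:x_k^j\le1/2\}$ for some $i<j\le\nu$ is at most $\nu^2e^{-\eta\rho/K}<1/2$. By Markov's inequality, used twice, with probability at least $1/2$ at least half of the $x^j$ satisfy $\Lambda_S(x^j)^w\le4\delta\rho/K$. Fix an $S$ that meets all the sets above and has this last property.

Apply Lemma A.3 to the corresponding vectors $\lambda x^j$, with $\lambda=(4\delta\rho/K)^{-1/w}$. They need distinct members of $\mathcal D(S,\lambda)$, so $\nu/2\le\exp(Cc_2\rho/K)$. This is impossible for small $c_2$.

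The construction thus stops after at most $e^{\rho/(2K)}$ terms. Let $\mathcal D_A$ collect the sets $D_j$ obtained for all $\rho$. Then
$$\sum_{D\in\mathcal D_A}e^{-|D|/K}\le ne^{-1/(4\delta)}\le1.$$
By maximality, each $x\in U_\rho$ exceeds $1/2$ at all but at most $\eta\rho$ points of some $D_j$. Therefore
$$\langle1_{D_j},x\rangle\ge(1-\eta)\rho/2-\sum_{i\le\eta\rho}(2\rho/i)^{1/w}\ge\rho/4.\tag{A.8}$$

Finally, let $x\in\mathbb R^A$ be nonzero. Choose $\rho_0$ maximizing $j^{1/w}x_j^*$ and normalize so that $x^*_{\rho_0}=1$. After replacing $x$ by $-x$ if necessary, at least $\rho=\lceil\rho_0/2\rceil$ coordinates are $\ge1$. We have $x_j^*\le(2\rho/j)^{1/w}$, and so $|x|_w^w\le2\rho L$. Either $K\,E\Lambda_S(x)^w>\delta\rho$, or $x\in U_\rho$ and (A.8) holds. Each alternative proves the inequality. $\square$

### A.3. The criterion for the raw responses

For an integer $R\in[K,n]$, let $\mathcal C_R$ be the set of pairs $(A,Z)$ such that:

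- $A=A_1\setminus A_2$ with $A_1,A_2\in\mathcal A(G(J),R/K)$ for some $J$ with $|J|\le R/(4K)$, and $|A|\le c_0^{-u}R$;
- $Z$ is the union of a subfamily of $\mathcal D_A$ whose cardinalities sum to at most $R$.

There are at most $(n+1)^{R/K}$ choices of $J$. For each $A$, the number of admissible subfamilies is at most $e^{R/K}\prod_D(1+e^{-|D|/K})\le e^{1+R/K}$. Hence
$$\log|\mathcal C_R|\le CL^2R/K.\tag{A.9}$$

Put $M=C_2L^2$, with $C_2\ge4$ chosen below. Let $\mathcal Z(R,A,Z)$ consist of $0$ and of all $z\in L_{w'}^n$ of the form
$$z_k(t)=\beta(t)1_{\{k\in D(t)\setminus Z\}},$$
where $\beta(t)\in\mathbb R$ and $D(t)\in\mathcal D_A$ are measurable and
$$\int|\beta(t)|^{w'}|D(t)|\le R,\qquad\max_k\|z_k\|_{w'}^{w'}\le M.$$
The second criterion is the seminorm
$$\mathcal M(v)=\max_{K\le R\le n}\ \max_{(A,Z)\in\mathcal C_R}\ \sup_{z\in\mathcal Z(R,A,Z)}R^{1/u-1}\sum_k\int z_kv_k.$$
Hölder's inequality gives $\mathcal M(v)\lesssim\|v\|_{u,w}$. The next lemma shows that the two criteria together detect every error.

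**Lemma A.6.** *For all $v\in L_w^n$, $\ \|v\|_{u,w}\lesssim\mathcal G_{1/4}(v)+\mathcal M(v)$.*

*Proof.* Let $v\ne0$, and let $v_j^*$ be the $j$-th largest of the norms $\|v_k\|_w$. Choose $R$ maximizing $j^{1/u}v_j^*$ and normalize so that $v_R^*=1$. Then
$$\|v\|_{u,w}^u\le RL,\qquad|\{k:\|v_k\|_w>\lambda\}|\le R\lambda^{-u}\quad(\lambda>0).$$
Put $\delta=c_3L^{-3}$, with $c_3\le c_1$ small. If $\mathcal G_{1/4}(v)\ge\delta^{1/w}R^{1/u}$, we are done. Otherwise there is $J$, with $|J|\le R/(4K)$, such that $G=G(J)$ omits at most $R/4$ indices and
$$\|\Lambda_S(v)\|_w^w\le\delta(|S|+R/K)\qquad(S\subset G).\tag{A.10}$$
Some $k\in G$ has $\|v_k\|_w\ge1$. Taking $S=\{k\}$ shows that $R\ge K$.

*i) Choice of $A$.* Put $b_0=4^{1/u}/c_0$. Lemma A.4, applied to $v$ and to $v/b_0$, gives sets $A_1$ and $A_2$ with $|A_1|\le c_0^{-u}R$ and $|A_2|\le R/4$. On $A=A_1\setminus A_2$ all the norms $\|v_k\|_w$ are below $b_0$, and at least $R/2$ of them are at least $1$.

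*ii) A preliminary test.* Let
$$f(t)=\max_{D\in\mathcal D_A}|D|^{-1/w'}|\langle1_D,v(t)\rangle|.$$
Integrating Lemma A.5 and using (A.10), we get
$$R/2\le Cc_3(|A|+R)+CL\|f\|_w^w.$$
For small $c_3$ this gives $\|f\|_w^w\ge cR/L$. Let $D(t)$ attain the maximum, and set
$$\beta(t)=\operatorname{sign}\langle1_{D(t)},v(t)\rangle\Big(\frac R{|D(t)|}\Big)^{1/w'}\Big(\frac{f(t)}{\|f\|_w}\Big)^{w-1},\qquad z_k^0(t)=\beta(t)1_{\{k\in D(t)\}}.$$
Then
$$\sum_k\|z_k^0\|_{w'}^{w'}=R,\qquad\sum_k\int z_k^0v_k=R^{1/w'}\|f\|_w\ge R(c/L)^{1/w}.\tag{A.11}$$

*iii) Choice of $Z$.* We cover the indices at which $z^0_k$ is too large by a sampling argument of Maurey's type [16]. Put $\mu_D=\int_{\{D(t)=D\}}|\beta|^{w'}$. Then $\|z_k^0\|_{w'}^{w'}=\sum_{D\ni k}\mu_D$ and $\sum_D\mu_D|D|=R$.

Select each $D\in\mathcal D_A$ independently with probability $\min(1,2L\mu_D/M)$, and let $Z$ be the union of the selected sets. An index with $\|z_k^0\|_{w'}^{w'}>M$ lies outside $Z$ with probability at most $e^{-2L}$. With probability at least $1/2$, the selected cardinalities sum to at most $4LR/M\le R$. Since $ne^{-2L}<1/2$, some selection meets this bound and covers all such indices.

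For this selection, $(A,Z)\in\mathcal C_R$, and $z_k=z_k^01_{k\notin Z}$ defines an element of $\mathcal Z(R,A,Z)$. The deleted terms contribute at most
$$b_0\sum_{k\in Z}\|z_k^0\|_{w'}\le b_0R^{1/w'}|Z|^{1/w}\le b_0R\Big(\frac4{C_2L}\Big)^{1/w}.$$
Choose $C_2$ so that this is at most half the lower bound in (A.11). Then $\mathcal M(v)\ge cR^{1/u}L^{-1/w}$. $\square$

**Lemma A.7.** *For independent centered $\varepsilon_k\in L_w$, $\ E\mathcal M(\varepsilon)^u\lesssim K^{-au}E\|\varepsilon\|_{u,w}^u$.*

*Proof.* By symmetrization, it suffices to take $\varepsilon_k=r_ky_k$, with $y$ fixed and independent signs $r_k$. Fix $R$ and $(A,Z)\in\mathcal C_R$, and put
$$F=\sup_{z\in\mathcal Z(R,A,Z)}\sum_kr_k\int z_ky_k,\qquad\sigma=\Big(\sum_{k\in A}\|y_k\|_w^p\Big)^{1/p}\le CR^{1/p-1/u}\|y\|_{u,w}.$$
Lemma 2.1, with $x_D=|D|/K$, provides variables $\Xi(t)$ such that, for all $D\in\mathcal D_A$,
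$$\Big|\sum_{k\in D\setminus Z}r_ky_k(t)\Big|\le(|D|/K)^a\Big(\sum_{k\in D\setminus Z}|\Xi(t)y_k(t)|^p\Big)^{1/p}.$$
Write $|\beta|=|\beta|^{w'a}|\beta|^{1-w'a}$ and note that $p(1-w'a)=w'(1-p/w)\ge0$. Two applications of Hölder's inequality give
$$\begin{aligned}\sum_kr_k\int z_ky_k&\le K^{-a}\Big(\int|\beta|^{w'}|D(t)|\Big)^a\Big(\sum_{k\in A}\int|z_k|^{w'(1-p/w)}|\Xi y_k|^p\Big)^{1/p}\\&\le M(R/K)^a\Big(\sum_{k\in A}\|\Xi y_k\|_w^p\Big)^{1/p}.\end{aligned}$$
By (A.1), $EF\le CM(R/K)^a\sigma$.

Changing $r_k$ changes $F$ by at most $2M\|y_k\|_w1_{k\in A}$, so the Doob martingale differences of $F$ obey the same bounds. Apply Lemma 2.1 to all the variables $F-EF$ at once, with $x_{R,A,Z}=CL^2R/K$. This is allowed by (A.9). We obtain a single variable $\Xi'$, with $E(\Xi')^u\le C$, such that for all $(R,A,Z)$,
$$F\lesssim(1+\Xi')(R/K)^a\sigma\le C(1+\Xi')K^{-a}R^{1-1/u}\|y\|_{u,w}.$$
Multiply by $R^{1/u-1}$, take the maximum, and take $u$-th moments. $\square$

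### A.4. Proof of Lemma 3.3

For $y\in L_w^n$, consider the continuous function
$$\Psi_y(v)=\mathcal G_{1/8}(v-Wy)+\mathcal M(v-y).$$
Set $T^0(0)=0$. For $y\ne0$, let $T^0(y)$ be the first element of a fixed dense sequence that minimizes $\Psi_y$ to within $\|y\|_{u,w}/n$. The criteria depend on $W$ only through the signs $\xi^I$ and the sets $G(J)$. If the finite choices above are made in a fixed order, $T^0$ is jointly measurable in $(W,y)$.

Write $y=\theta+\varepsilon$. Lemma A.6 and (A.3) give
$$\|T^0(y)-W\theta\|_{u,w}\lesssim\Psi_y(T^0(y))+\Psi_y(W\theta)\le2\Psi_y(W\theta)+\|y\|_{u,w}/n.$$
Since $\mathcal M\lesssim\|\cdot\|_{u,w}$, it follows that
$$\|T^0(y)-\theta\|_{u,w}\lesssim\|\theta-W\theta\|_{u,w}+\mathcal G_{1/8}(W\varepsilon)+\mathcal M(\varepsilon)+\|y\|_{u,w}/n.\tag{A.12}$$

For $Y\in\mathcal B^n$, define $T(Y)(s)=T^0(Y(s))$, $s\in\Omega_1$. Taking $\theta=0$ in (A.12) shows that $T(Y)\in\mathcal B^n$. For almost every $s$, the variables $Y_k(s)$ are independent, with means $\theta_k(s)$. Raise (A.12) to the power $u$, take expectations, and apply Lemmas A.2 and A.7 together with $1/n\le K^{-a}$. Integration over $s$ completes the proof. $\square$

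### A.5. Proof of Lemma 3.4

Under (H3), $\mathcal B$ contains every $\ell_u^k(\ell_w^k)$ isometrically. By Khintchine's inequality, it also contains every $\ell_p^k(\ell_2^k)$ with uniformly bounded distortion.

*i) The design.* Put $N=\lfloor d^\kappa\rfloor$. Let $s=2$ if $\kappa=1$, and $s=q$ if $\kappa>1$. There are unit vectors $x_1,\dots,x_N\in\mathbb R^d$ such that, for all $x$ and $k$,
$$\Big(\sum_l|\langle x_l,x\rangle|^s\Big)^{1/s}\le C|x|_2,\qquad\Big(\sum_{l\ne k}|\langle x_l,x_k\rangle|^s\Big)^{1/s}\le CN^{-a}.\tag{A.13}$$
If $\kappa=1$, take an orthonormal basis. If $\kappa>1$, then $N^{a+1/q}\le\sqrt d$. Draw $2N$ independent uniform vectors from $\{\pm d^{-1/2}\}^d$. Their matrix has expected $\ell_2\to\ell_q$ norm at most $C$, and Khintchine's inequality gives
$$E\sum_k\sum_{l\ne k}|\langle x_l,x_k\rangle|^q\le CN^2d^{-q/2}.$$
Choose a realization for which both quantities are at most three times these bounds, and keep the $N$ vectors with the smallest inner sums. Since $N^{1/q}/\sqrt d\le N^{-a}$, this proves (A.13).

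*ii) The family of laws.* Put $M_0=\lceil4n/N\rceil$ and $M=NM_0$. If $\kappa>1$, then $p<2<q$ and $\{u,w\}=\{p,q\}$. So, in both cases, $\mathcal B$ contains with bounded distortion the space of arrays $(y_{jl})_{j\le M,l\le N}$, normed by $\ell_p$ in $j$ and $\ell_s$ in $l$, in one of the two possible orders. By Remark 3 we may work in this space, at the cost of constants. In either order, an array with $|y_{jl}|=f_jh_l$ has norm $|f|_p|h|_s$.

For $\sigma\in\{\pm1\}^{M\times N}$ and $\delta=c\min(\alpha,M_0^{-a})$, define
$$(\Gamma_\sigma x)_{jl}=\frac\delta\alpha M^{-1/p}\sigma_{jl}\langle x_l,x\rangle.$$
By (A.13), $\|\Gamma_\sigma\|\le1$ for small $c$.

Split $[M]$ into $M_0$ blocks of size $N$. To generate an observation, draw $k\in[N]$ and $j_0\in[M]$ uniformly and independently, put $X=\alpha x_k$, and set
$$Y_{jl}=(\Gamma_\sigma X)_{jl}\times\begin{cases}M&\text{if }l\ne k\text{ and }j=j_0,\\M_0&\text{if }l=k\text{ and }j\text{ is in the block of }j_0,\\0&\text{otherwise.}\end{cases}$$
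Then $E[Y\mid X]=\Gamma_\sigma X$. By (A.13), for small $c$,
$$\|Y\|\le\delta M^{-1/p}\big(CMN^{-a}+M_0N^{1/p}\big)\le C\delta M_0^a\le1.$$

*iii) Arbitrary estimates.* Let $\sigma$ be uniformly distributed. One observation involves a given sign $\sigma_{jl}$ with probability at most $2/M$. Since $M\ge4n$, with probability at least $1/2$ no observation involves it. On that event, it remains uniform given the data and the drawn indices. Therefore
$$E\big|\widehat m(\alpha x_k)_{jk}-\delta M^{-1/p}\sigma_{jk}\big|\ge\delta M^{-1/p}/2.$$
The norm of an array is at least $M^{-a}$ times the $\ell_1$ norm of any one column. Summing over $j$ shows that the Bayes risk is at least $\delta/2\ge c\min\{\alpha,(d^\kappa/n)^a\}$.

*iv) Linear smoothers.* Let $X$ be uniform on $\alpha\{\pm d^{-1/2}\}^d$, and write $\pi=(\pi_i(X;X_1,\dots,X_n))_i$. We consider two laws with this design.

Under the first, $m=0$ and $Y$ is independent of $X$ and uniform on the signed basis vectors of a copy of $\ell_p^{n^2}$ in $\mathcal B$, scaled so that $\|Y\|\le1$. The $n$ responses use distinct basis vectors with probability at least $1/2$. The risk is thus at least $cE|\pi|_p$.

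Under the second, $Y=\Gamma X$, where $c|x|_2\le\|\Gamma x\|\le|x|_2$ on $\mathbb R^d$. Put $\rho_i=\langle X_i,X\rangle/\alpha^2$. The risk is at least
$$cE\Big|X-\sum_i\pi_iX_i\Big|_2\ge c\alpha E|1-\langle\pi,\rho\rangle|.$$
By the inequalities of Khintchine and Markov, $|\rho|_{p'}\le Cn^a/\sqrt d$ with probability at least $1/2$. On this event, either $|\pi|_p\ge\sqrt d\,n^{-a}/(2C)$ or $|1-\langle\pi,\rho\rangle|\ge1/2$. The sum of the two risks is therefore at least $c\min\{\alpha,\sqrt d\,n^{-a}\}$. $\square$
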